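# A Short Proof of the $d$-Linear Generation Error Bound for Distributed Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *$d$-Linear Generation Error Bound for Distributed Diffusion Models* gives a convergence theorem for distributed score training with pruning and derives a KL generation bound from it. We prove both statements by short, self-contained arguments, with no loss in their conclusions. The convergence theorem follows from one induction within a single communication round. The generation bound follows by comparing two Gaussian Markov chains, without Girsanov's theorem or stochastic localization. We also settle an ambiguity in the pruning assumption. As printed, it permits only full masks, and if it is imposed only along the iterates, both original statements are false. Our proof allows arbitrary masks and supplies valid replacements in that case.

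## 1 Introduction

In a distributed diffusion model, several workers train one score network without pooling their data. A worker with limited resources may train only a pruned copy of the network. The paper named above, cited as [DL], bounds the average squared gradient norm of this procedure in its Theorem 1. Its Corollary 2 converts that bound into a generation error whose sampling terms are linear in the data dimension $d$.

Both parts are involved. The training analysis couples a recursion for local drift to a second recursion for the model norm, and resolves them by summing over steps, workers and rounds. The sampling analysis passes from the denoising loss to the score error and then invokes Benton et al. (2024), whose proof uses Girsanov's theorem and stochastic localization. We show that this machinery can be removed. Our contributions are as follows.

- **A one-round proof of the convergence theorem.** A single number $R$ bounds all stochastic gradients of a round in root mean square. The triangle inequality verifies this, and smoothness then gives the theorem. No recursion has to be solved, and neither bounded gradients nor independence between workers is assumed.

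- **An elementary proof of the generation bound.** Conditioned on the clean sample, the reverse chain is Gaussian. Its divergence from the sampler is bounded directly by the training loss, so the marginal score never enters the argument.

- **The scope of the pruning assumption.** We prove the statements of [DL] under their printed assumptions, as special cases of bounds for arbitrary masks. A three-parameter example shows that the original statements fail under the weaker, iterate-only reading of the pruning assumption.

## 2 Related Work

The training algorithm and its coverage index come from Zhou et al. (2023). Their analysis assumes bounded gradients, and their bound contains the average squared norm of the iterates. Wu et al. (2024) and Deng et al. (2025) analyze related submodel methods. Shulgin and Richtárik (2023) show on quadratic objectives that submodel training has an irreducible bias. Our counterexample is an instance of this phenomenon.

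Without pruning, the algorithm is local SGD. Its standard analysis combines the smoothness inequality with a separate lemma on squared local drift and a variance decomposition (Karimireddy et al., 2020; Yang et al., 2021; Wang et al., 2026). We keep their view of a round as a perturbed gradient step, but replace the latter two ingredients by an induction on unsquared norms. Those works obtain a finer dependence on gradient noise, which the theorem of [DL] does not require.

For sampling, Benton et al. (2024) prove a nearly $d$-linear bound in terms of score error. Reeves and Pfister (2025) give an elementary discrete-time analysis of a related sampler through the I-MMSE identity, and Qiao et al. (2025) give a $d$-linear bound in a resource-limited distributed setting. Our starting point is the variational bound of Sohl-Dickstein et al. (2015) and Ho et al. (2020), who already condition on the clean sample to obtain Gaussian kernels. We observe that this classical bound suffices for [DL], whose conclusion is expressed through the denoising loss. It does not recover the sharper score-error theorem of Benton et al. The final comparison of local and global losses is taken from [DL].

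## 3 Preliminaries

### 3.1 Diffusion Models

Worker $n$ has a data distribution $q_{n,0}$ on $\mathbb R^d$. Let $q_{n,t}$ be the law of $X_t$, where
$$dX_t=-X_t\,dt+\sqrt2\,dB_t,\qquad X_0\sim q_{n,0}.$$
With $v_t=1-e^{-2t}$, we have $X_t\mid X_0\sim\mathcal N(e^{-t}X_0,v_tI_d)$. The score of this conditional law is
$$U_t=-(X_t-e^{-t}X_0)/v_t,\qquad\text{so that}\qquad \mathbb E\|U_t\|^2=d/v_t.$$

Fix $\delta>0$ and a grid $0=t_0<\dots<t_K=T-\delta$. Put $\gamma_k=t_{k+1}-t_k$ and $\tau_k=T-t_k$. The local and global losses of a score model $s_\theta$, $\theta\in\mathbb R^D$, are
$$F_n(\theta)=\sum_{k=0}^{K-1}\gamma_k\,\mathbb E\|s_\theta(X_{\tau_k},\tau_k)-U_{\tau_k}\|^2,\qquad F=\frac1N\sum_{n=1}^NF_n.\tag{1}$$

Samples are generated by the exponential integrator
$$Y_{k+1}=e^{\gamma_k}Y_k+2(e^{\gamma_k}-1)s_\theta(Y_k,\tau_k)+\sqrt{e^{2\gamma_k}-1}\,\epsilon_k,\tag{2}$$
where $Y_0,\epsilon_0,\epsilon_1,\dots$ are independent standard Gaussians. Write $p^\theta$ for the law of $Y_K$.

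### 3.2 Distributed Learning with Arbitrary Pruning

Training starts from a square-integrable $\theta_0$ and runs for $Q$ rounds. At the start of round $q$, worker $n$ receives a mask $m_{q,n}\in\{0,1\}^D$. It sets $\theta_{q,n,0}=\theta_q\odot m_{q,n}$ and computes
$$\theta_{q,n,s+1}=\theta_{q,n,s}-\eta\,\nabla f_n(\theta_{q,n,s},\xi_{q,n,s})\odot m_{q,n},\qquad 0\le s<S.\tag{3}$$
Each step uses a fresh sample, so the stochastic gradient has conditional mean $\nabla F_n(\theta_{q,n,s})$ given the past. The server averages each coordinate over the workers that kept it:
$$\theta_{q+1}^{(i)}=\frac1{|N_q^{(i)}|}\sum_{n\in N_q^{(i)}}\theta_{q,n,S}^{(i)},\qquad N_q^{(i)}=\{n:m_{q,n}^{(i)}=1\}.\tag{4}$$

Let $\Gamma^*=\min_{q,i}|N_q^{(i)}|\ge1$, taking the essential infimum if the masks are random. We measure pruning by
$$\rho=\frac N{\Gamma^*}\ge1,\qquad \Delta_q^2=\frac1N\sum_{n=1}^N\mathbb E\|\theta_q-\theta_q\odot m_{q,n}\|^2.$$

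## 4 Distributed Learning of Diffusion Models with Arbitrary Pruning

We use the assumptions of [DL], with the same numbering.

**Assumption 1 (Lipschitzian gradient).** Each $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2 (Pruning-induced error).** For some $w^2\in[0,1)$, every mask $m_{q,n}$ and every $\theta\in\mathbb R^D$ satisfy $\|\theta-\theta\odot m_{q,n}\|^2\le w^2\|\theta\|^2$.

**Assumption 3 (Bounded variance).** For all $n$ and $\theta$,
$$\mathbb E\|\nabla f_n(\theta,\xi)-\nabla F_n(\theta)\|^2\le\sigma_1^2,\qquad \|\nabla F_n(\theta)-\nabla F(\theta)\|^2\le\sigma_2^2.$$

**Assumption 4 (Data distribution).** Each $q_{n,0}$ has finite second moments and is normalized, with covariance $I_d$.

Write $\sigma^2=\sigma_1^2+\sigma_2^2$. We display the expectations over training that [DL] leaves implicit. We also take "normalized" to include mean zero. A mean $\mu$ would add $\frac12e^{-2T}\|\mu\|^2$ to our generation bound, and some such term is unavoidable (Appendix B).

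**Theorem 1.** *(a) Under Assumptions 1 and 3, for arbitrary masks and $0<\eta\le1/(27\rho SL)$,*
$$\frac1Q\sum_{q=0}^{Q-1}\mathbb E\|\nabla F(\theta_q)\|^2\le\frac{6\,\mathbb E[F(\theta_0)-F(\theta_Q)]}{\eta SQ}+\mathcal E,\tag{5}$$
*where*
$$\mathcal E=40\rho\eta SL\sigma^2+6(\rho-1)\sigma_2^2+\frac{8\rho L^2}{Q}\sum_{q=0}^{Q-1}\Delta_q^2.$$

*(b) In particular, under Assumptions 1–3, with $w^2<1/2$ and $0<\eta\le1/(27SL)$,*
$$\begin{aligned}\frac1Q\sum_{q=0}^{Q-1}\mathbb E\|\nabla F(\theta_q)\|^2\le{}&\frac{6\,\mathbb E[F(\theta_0)-F(\theta_Q)]}{\eta SQ}+\frac{(54\eta SL^3+18L^2)w^4}{Q(1-2w^2)}\,\mathbb E\|\theta_0\|^2\\&+\frac{9\eta LN\sigma_1^2}{(\Gamma^*)^2}+\Big(\frac{9\eta SL}2+\frac32\Big)\sigma^2.\end{aligned}\tag{6}$$

Part (b) is Theorem 1 of [DL], with its constants. That theorem also requires $\eta\le1$ and $24(\eta SL)^2\le1-2w^2$, which we do not need.

**Corollary 1.** *Under Assumptions 1–3, with $\eta=\sqrt{\Gamma^*/(SQ)}$ and $Q\ge729\Gamma^*SL^2$,*
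$$\frac1Q\sum_{q=0}^{Q-1}\mathbb E\|\nabla F(\theta_q)\|^2\le\frac{6\,\mathbb E[F(\theta_0)-F(\theta_Q)]}{\sqrt{\Gamma^*SQ}}+40L\sigma^2\sqrt{\frac{\Gamma^*S}{Q}}.$$

The last term is at most $\frac32\sigma^2$ and tends to zero as $Q\to\infty$. This implies Corollary 1 of [DL], whose remainder is at least $\frac53\sigma^2$.

**Corollary 2.** *Let Assumptions 1–4 hold, let $T\ge1$, and suppose $\gamma_k\le\kappa\min\{1,T-t_{k+1}\}$ for all $k$. With $\eta$ and $Q$ as in Corollary 1, every worker satisfies*
$$\begin{aligned}\mathbb E\,\mathrm{KL}(q_{n,\delta}\|p^{\theta_Q})\le{}&2\,\mathbb E\big[F(\theta_0)+|F_n(\theta_0)-F(\theta_0)|+\sigma_2\|\theta_Q-\theta_0\|\big]\\&+\tfrac{40}3\Gamma^*SL\sigma^2+3\kappa^2dK+de^{-2T}.\end{aligned}\tag{7}$$
*Without Assumption 2, the bound holds for arbitrary masks and any $0<\eta\le1/(27\rho SL)$, with $\frac13\eta SQ\,\mathcal E$ in place of $\frac{40}3\Gamma^*SL\sigma^2$.*

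Corollary 2 of [DL] bounds this divergence by $\mathcal O(\mathcal B)$, where
$$\begin{aligned}\mathcal B={}&\mathbb E\big[F(\theta_0)+|F_n(\theta_0)-F(\theta_0)|+\sigma_2\|\theta_Q-\theta_0\|\big]+\tfrac5{18}\sqrt{\Gamma^*SQ}\,\sigma^2+\kappa^2dK+de^{-2T}\\&+\frac{10\sqrt{\Gamma^*SQ}\,L^2w^4}{3Q(1-2w^2)}\,\mathbb E\|\theta_0\|^2+\frac{3LN\sigma_1^2}{2\Gamma^*}+C(T-\delta)+\kappa dT\end{aligned}$$
and $C>0$ does not depend on the score model. Since $\Gamma^*SL\le\sqrt{\Gamma^*SQ}/27$, the right side of (7) is at most three times the first line of $\mathcal B$. The original bound therefore follows, and its second line can be dropped.

**Remark 1 (The two readings of Assumption 2).** As printed, Assumption 2 forces full masks: if $m_{q,n}^{(i)}=0$, the $i$-th basis vector gives $1\le w^2$. Zhou et al. (2023) impose the inequality only at $\theta=\theta_q$, which allows real pruning. Under that reading, Theorem 1(a) and the last sentence of Corollary 2 apply with $\Delta_q^2\le w^2\,\mathbb E\|\theta_q\|^2$. The original statements, however, fail.

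**Proposition 1.** *If Assumption 2 is required only at $\theta=\theta_q$, then both (6) and the bound $\mathcal O(\mathcal B)$ are false, even for identical workers, convex quadratic losses and exact gradients.*

Appendix A gives the example. The proofs below do not use it.

## 5 Theoretical Guarantee

### 5.1 Proof of Theorem 1

Fix a round $q$. For a family $x=(x_1,\dots,x_N)$ of random vectors, use the norm
$$\|x\|_*=\Big(\frac1N\sum_n\mathbb E\|x_n\|^2\Big)^{1/2},$$
and identify a single vector with a constant family.

Let $Ax$ denote the coordinate-wise average in (4). The map $A$ is linear and fixes constant families. In each coordinate its weights $c_n$ satisfy $\sum_nc_n^2\le\rho/N$ and $\sum_n(c_n-\frac1N)^2\le(\rho-1)/N$. By Cauchy–Schwarz,
$$\|Ax\|_*\le\sqrt\rho\,\|x\|_*,\qquad\text{and}\qquad\|Ax\|_*\le\sqrt{\rho-1}\,\|x\|_*\ \text{ if }\textstyle\sum_nx_n=0.\tag{8}$$

Let $g_s$ be the family of unmasked stochastic gradients at step $s$. The server reads only retained coordinates, so (3) and (4) give
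$$\theta_{q+1}=\theta_q-\eta\sum_{s<S}Ag_s.$$
Split $g_s=\nabla F(\theta_q)+h+y_s+z_s$, where
$$h_n=\nabla F_n(\theta_q)-\nabla F(\theta_q),\qquad y_{s,n}=\nabla F_n(\theta_{q,n,s})-\nabla F_n(\theta_q),$$
and $z_s$ is the sampling noise. Then $\sum_nh_n=0$, $\|h\|_*\le\sigma_2$ and $\|z_s\|_*\le\sigma_1$. Set
$$G=\|\nabla F(\theta_q)\|_*,\qquad R=\tfrac{27}{26}(G+\sigma_1+\sigma_2+L\Delta_q),\qquad\beta=\rho\eta SL\le\tfrac1{27}.$$

**Bounding the local gradients.** We claim that for every $s<S$,
$$\|y_s\|_*\le L\Delta_q+\eta SLR,\qquad\|g_s\|_*\le R.\tag{9}$$
Suppose $\|g_j\|_*\le R$ for all $j<s$. By (3), the local models at step $s$ are within $\Delta_q+\eta SR$ of $\theta_q$ in $\|\cdot\|_*$. Assumption 1 gives the first inequality, and then
$$\|g_s\|_*\le G+\sigma_2+(L\Delta_q+R/27)+\sigma_1=R.$$
This proves (9) by induction. It also shows that square integrability passes from $\theta_q$ to $\theta_{q+1}$.

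**Descent over the round.** Given $\theta_q$ and the masks, $z_s$ has mean zero. Put $B=\sqrt{\rho-1}\,\sigma_2+\sqrt\rho\,L\Delta_q$. By (8), (9) and $G\le R$,
$$\mathbb E\langle\nabla F(\theta_q),Ag_s\rangle\ge G^2-G\big(\|Ah\|_*+\|Ay_s\|_*\big)\ge G^2-GB-\beta R^2.$$
Also $\|\theta_{q+1}-\theta_q\|_*\le\eta S\sqrt\rho\,R$. The smoothness inequality $F(\theta+u)\le F(\theta)+\langle\nabla F(\theta),u\rangle+\frac L2\|u\|^2$ now yields
$$\begin{aligned}\frac6{\eta S}\,\mathbb E[F(\theta_{q+1})-F(\theta_q)]&\le-6G^2+6GB+9\beta R^2\\&\le-3G^2+3B^2+40\beta\,(G^2+\sigma^2+L^2\Delta_q^2)\\&\le-G^2+40\beta\sigma^2+6(\rho-1)\sigma_2^2+8\rho L^2\Delta_q^2.\end{aligned}$$
The second line uses $2GB\le G^2+B^2$ and $36(27/26)^2<40$. The third uses $40\beta<2$ and $B^2\le2(\rho-1)\sigma_2^2+2\rho L^2\Delta_q^2$. Averaging over $q$ proves (a).

Under Assumption 2 the masks are full (Remark 1), so $\rho=1$ and $\Delta_q=0$. Hence $\mathcal E=40\eta SL\sigma^2\le\frac32\sigma^2$, which proves (b). Substituting $\eta=\sqrt{\Gamma^*/(SQ)}$ in (5) gives Corollary 1. ∎

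### 5.2 Proof of Corollary 2

**From the loss to the generation error.** We first show that for every fixed $\theta$,
$$\mathrm{KL}(q_{n,\delta}\|p^\theta)\le2F_n(\theta)+3\kappa^2dK+de^{-2T}.\tag{10}$$

Given $X_0$, the sequence $X_{\tau_0},\dots,X_{\tau_K}$ is a Markov chain, being the reversal of one. Let $P_k$ be the transition kernel of (2). Convexity of KL, data processing and the chain rule give
$$\begin{aligned}\mathrm{KL}(q_{n,\delta}\|p^\theta)\le{}&\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_T\mid X_0)\,\|\,\mathcal N(0,I_d)\big)\\&+\sum_{k<K}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_{\tau_{k+1}}\mid X_{\tau_k},X_0)\,\|\,P_k(X_{\tau_k},\cdot)\big).\end{aligned}\tag{11}$$
Every law on the right is Gaussian, so each term is evaluated by
$$\mathrm{KL}\big(\mathcal N(a,e^{-\ell}VI_d)\,\|\,\mathcal N(b,VI_d)\big)=\frac d2(e^{-\ell}-1+\ell)+\frac{\|a-b\|^2}{2V}.\tag{12}$$
Since $\mathbb E\|X_0\|^2=d$ and $T\ge1$, the first term of (11) equals $-\frac d2\log(1-e^{-2T})\le de^{-2T}$.

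For the $k$-th summand, abbreviate $\gamma=\gamma_k$, $\tau=\tau_k$, $r=\tau-\gamma$, $U=U_\tau$ and $\hat s=s_\theta(X_\tau,\tau)$. Given $X_0$, the vectors $X_r$ and $X_\tau$ have covariances $v_rI_d$ and $v_\tau I_d$, and cross-covariance $e^{-\gamma}v_rI_d$. Gaussian conditioning gives
$$X_r\mid X_\tau,X_0\ \sim\ \mathcal N\Big(e^\gamma X_\tau+(e^\gamma-e^{-\gamma})U,\ \frac{v_\gamma v_r}{v_\tau}I_d\Big).$$
Comparing this with (2), we apply (12) with
$$V=e^{2\gamma}-1,\qquad\ell=2\gamma+\log\frac{v_\tau}{v_r},\qquad a-b=(e^\gamma-1)\big[2(U-\hat s)-(1-e^{-\gamma})U\big].$$

The function $t\mapsto v_t$ is increasing and concave with $v_0=0$, so $1\le v_\tau/v_r\le1+\gamma/r$. Thus $0\le\ell\le3\kappa$, and the first term of (12) is at most $d\ell^2/4\le\frac94d\kappa^2$.

For the second term, use $(e^\gamma-1)^2/(2V)=\frac12\tanh(\gamma/2)\le\gamma/4$ and $(1-e^{-\gamma})^2\le\gamma v_\tau$. These give
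$$\mathbb E\frac{\|a-b\|^2}{2V}\le\frac\gamma4\Big(8\,\mathbb E\|U-\hat s\|^2+2\gamma v_\tau\,\mathbb E\|U\|^2\Big)=2\gamma\,\mathbb E\|U-\hat s\|^2+\frac{d\gamma^2}2.$$
Since $\gamma\le\kappa$, summing over $k$ and using (1) proves (10).

**Inserting the trained model.** The left side of (5) is nonnegative, so
$$\mathbb EF(\theta_Q)\le\mathbb EF(\theta_0)+\tfrac16\eta SQ\,\mathcal E.$$
By Assumption 3, $F_n-F$ is $\sigma_2$-Lipschitz, so
$$F_n(\theta_Q)\le F(\theta_Q)+|F_n(\theta_0)-F(\theta_0)|+\sigma_2\|\theta_Q-\theta_0\|.$$
Apply (10) at $\theta_Q$, take expectations, and insert these two inequalities. This gives the bound for arbitrary masks. In the setting of Corollary 1 we have $\frac13\eta SQ\,\mathcal E=\frac{40}3\Gamma^*SL\sigma^2$, which gives (7). ∎

## 6 Conclusion

The convergence theorem of [DL] reduces to one induction and the smoothness inequality, and its generation bound reduces to a divergence between Gaussians. The same argument covers real pruning, with a step-size limit smaller by the factor $\rho$ and explicit terms for incomplete coverage and removed weights. Like the original, the generation bound contains $F(\theta_0)$, so it does not assert that training drives the generation error to zero.

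## References

[DL] *$d$-Linear Generation Error Bound for Distributed Diffusion Models.* Manuscript.

J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

Y. Deng, F. Qiao and M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132, 2025.

J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

J. Qiao, Y. Liu, Y. Yuan, X. Zhang, Z. Cai and D. Yu. How distributed collaboration influences the diffusion model training? A theoretical perspective. ICML, 2025.

G. Reeves and H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

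E. Shulgin and P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484, 2023.

J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan and S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.

Z. Wang, K. Huang, K. H. Johansson and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

F. Wu, X. Wang, Y. Wang, T. Liu, L. Su and J. Gao. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. arXiv:2407.19389, 2024.

H. Yang, M. Fang and J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. ICLR, 2021.

H. Zhou, T. Lan, G. Venkataramani and W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS, 2023.

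## A Proof of Proposition 1

Take $d=S=1$ and $N=D=3$. Fix $T\ge1$, a grid with all $\gamma_k<\log2$, and an admissible $\kappa$. Every worker has data $\mathcal N(0,1)$. For $M>0$, let
$$s_\theta(x,t)=-x+b(\theta),\qquad b(\theta)=\frac{\theta^{(1)}+\theta^{(2)}+\theta^{(3)}-3M}{\sqrt{6(T-\delta)}}.$$
Since $X_t$ and $U_t$ have mean zero,
$$F_n(\theta)=F(\theta)=F_*+\tfrac16\big(\theta^{(1)}+\theta^{(2)}+\theta^{(3)}-3M\big)^2,$$
where $F_*$ does not depend on $M$. Thus $L=1$. Use exact gradients, so that Assumption 3 holds with $\sigma_1=\sigma_2=1/Q$.

Start at the minimizer $\theta_0=(M,M,M)$, and let worker $n$ always drop coordinate $n$. Then $\Gamma^*=2$. By symmetry $\theta_q=(u_q,u_q,u_q)$, where $u_{q+1}=u_q-\frac\eta3(2u_q-3M)$. Hence
$$u_q=\tfrac32M-\tfrac12M\big(1-\tfrac23\eta\big)^q.$$
The pruning inequality holds at every iterate with $w^2=1/3$.

**The convergence bound fails.** Take $\eta=1/27$, which meets all the step-size conditions of [DL], and let $Q\to\infty$. Since $\|\nabla F(\theta_q)\|^2=3(u_q-M)^2$, the left side of (6) tends to $3M^2/4$. On the right, the first term is nonpositive because $\theta_0$ minimizes $F$, and every other term tends to zero.

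**The generation bound fails.** Take $\eta=\sqrt{2/Q}$ and let $Q\to\infty$, so that the conditions of [DL] on $Q$ eventually hold. Then $u_Q\to3M/2$ and $b(\theta_Q)^2\to3M^2/(8(T-\delta))$. The sampler (2) is
$$Y_{k+1}=(2-e^{\gamma_k})Y_k+2(e^{\gamma_k}-1)b+\sqrt{e^{2\gamma_k}-1}\,\epsilon_k.$$
Its output is Gaussian, with mean $2b\big(1-\prod_k(2-e^{\gamma_k})\big)$ and a variance that depends only on the grid. By (12),
$$\liminf_{Q\to\infty}\mathrm{KL}(q_{n,\delta}\|p^{\theta_Q})\ge cM^2$$
for some $c>0$ depending only on the grid. In contrast,
$$\lim_{Q\to\infty}\mathcal B=F_*+C(T-\delta)+\kappa T+\kappa^2K+e^{-2T},$$
which does not depend on $M$. Since $M$ is arbitrary, no constant multiple of $\mathcal B$ bounds the divergence. ∎

## B Some Additional Discussion

**Where the original argument loses the pruning error.** The recursion for $\mathbb E\|\theta_q\|^2$ in Appendix D of [DL] uses $\|\theta\odot m\|^2\le w^2\|\theta\|^2$. Assumption 2 bounds the removed part of $\theta$, and so gives $\|\theta\odot m\|^2\ge(1-w^2)\|\theta\|^2$ for the retained part. For $w^2<1/2$ and $\theta\ne0$, these inequalities are incompatible. This step is what makes the pruning term in (6) decay like $1/Q$.

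**Why the data must be centered.** For data $\mathcal N(\mu,I_d)$, take the exact score $s_\theta(x,t)=-x+e^{-t}\mu$ for every $\theta$. Then the losses and $\mathcal B$ do not depend on $\mu$. By (2), the output mean differs from the mean of $q_{n,\delta}$ by $-e^{-T}\prod_k(2-e^{\gamma_k})\,\mu$, while the output covariance does not depend on $\mu$. When all $\gamma_k<\log2$, the divergence therefore grows like $\|\mu\|^2$. In our proof the mean enters only the first term of (11), where it contributes exactly $\frac12e^{-2T}\|\mu\|^2$.
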